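\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Queue size feedback and throughput collapse in network fluid models of the Rate Control Protocol (RCP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routers running the Rate Control Protocol (RCP) respond to rate mismatch and to queue size. Whether the second signal should be kept has been examined mainly on one link. We study the question on networks, in fluid models with a constant common delay where each link sees the sending rates of its flows. For the standard model, with max-min or $\alpha$-fair rates, we prove that no choice of positive gains is globally stable on all networks, even at zero delay. Whenever a single link is globally stable, one fixed network of eight links has an open set of initial conditions from which every queue is unbounded and the average utilization of every link tends to zero. If advertised rates are capped at link capacity, utilization can still fall to $O(1/\sqrt{\ln N})$ when the number $N$ of flows per route is large. The proportionally fair small buffer model, truncated at a large enough buffer size, has collapsing solutions at arbitrarily small gains. Without queue feedback, rates converge on any given network when the product of gain and delay is small enough.
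\end{abstract}
\begin{IEEEkeywords}
Rate control protocol, global stability, integrator windup, delay systems, communication networks
\end{IEEEkeywords}

\section{Introduction}
A congestion control protocol has to share a network whose topology and traffic are unknown to its designer \cite{srikant}. Explicit protocols, such as XCP \cite{katabi} and the Rate Control Protocol (RCP) \cite{dukkipati}, approach this task by having routers tell sources how fast to send. An RCP router maintains one rate for all of its flows. It changes this rate multiplicatively, in response to the gap between load and capacity and to the size of its queue.

This paper is about whether the queue term belongs in the protocol. Doubts were raised by the simulations of Kelly, Raina and Voice \cite{krv}. Voice, Abuthahir and Raina \cite{var} proved sufficient conditions for the global stability of a single link, and found the condition to be milder when the queue term is absent. A comparison of sufficient conditions cannot show that the term does harm. Local stability and bifurcation analyses of a single link \cite{bala,valluri,amr,arv} do show harm, including sub-critical Hopf bifurcations, but for particular ranges of the gains. These results leave open the possibility that a careful choice of gains makes queue feedback safe.

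The evidence from networks is mixed. Jain and Loguinov \cite{piqi}, in the work closest to ours, reported that RCP can be unstable in certain topologies, and proposed a controller with no queue term. On the other hand, in the absence of delay, the max-min small buffer model of RCP is globally stable on general networks \cite{vr}. So is the dual algorithm whose prices respond \emph{additively} to rate mismatch and backlog \cite{paganini}. One might therefore expect any instability of RCP to be an effect of delay, which small gains would remove.

We show that this expectation is false. We use fluid models in which all flows have the same constant delay, and the load of a link is the sum of the sending rates of its flows. In the standard model, for every pair of positive gains and every delay, including zero, there is a network on which RCP collapses from an open set of initial conditions. The traffic carried by time $t$ is only of order $\sqrt t$, while the queues reach order $\sqrt t$. The same network of eight links and six routes serves for all parameters at which a single link is globally stable, and for max-min, proportional and all $\alpha$-fair rates. Capping the advertised rates at link capacity limits the collapse, but by less and less as the number of flows grows. We also treat concave and saturated queue terms, and a truncated form of the small buffer model used in \cite{var}. For comparison, we verify that without the queue term the rates converge on any given network at small gains. We know of no earlier proof that queue feedback destabilizes RCP for all gains, or without delay.

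The cause is integrator windup \cite{astrom}, which two groups of links pass back and forth with increasing amplitude. The idea of proving instability through a growing cycle of mutual starvation comes from multiclass queueing networks \cite{ks,rs}.

Section II describes the models. Section III contains the results, their proofs and their bearing on protocol design. Section IV summarizes the contributions and lists some open questions.

\section{RCP Model}
A network has a finite set $J$ of links and a finite set of routes, which are non-empty subsets of $J$. Link $j$ has capacity $C_j$, advertised rate $R_j>0$ and queue size $q_j\ge0$. Route $r$ carries $N_r\ge2$ flows. The model is
\begin{align}
\dot R_j&=\frac{R_j}{T}\bigg(a\Big(1-\frac{y_j}{\gamma C_j}\Big)-g\Big(\frac{q_j}{C_jT}\Big)\bigg),\label{eq:R}\\
\dot q_j&=(y_j-C_j)^+_{q_j},\label{eq:q}
\end{align}
where $(v)^+_q$ equals $\max(v,0)$ if $q=0$ and $v$ otherwise, and
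\begin{equation}
y_j(t)=\sum_{r:j\in r}N_rx_r(t-\tau T),\quad
x_r=\Big(\sum_{j\in r}R_j^{-\alpha}\Big)^{-1/\alpha}.\label{eq:x}
\end{equation}
Here $a>0$ is a gain, $\gamma\in(0,1]$ is the target utilization, and $T$ is the round trip time used by the routers. The feedback delay is $\tau T$ with $\tau\ge0$, so $\tau=1$ is the usual model and $\tau=0$ is the delay-free one. The parameter $\alpha\in(0,\infty]$ selects the fairness criterion \cite{krv}. The value $\alpha=1$ gives proportional fairness, and $\alpha=\infty$ stands for the original max-min rule $x_r=\min_{j\in r}R_j$.

The queue term $g$ is always concave, non-decreasing and Lipschitz on $[0,\infty)$, with $g(0)=0$. The \emph{standard model} \cite{dukkipati,bala} has $\gamma=1$ and $g(d)=\beta d$ with $\beta>0$. The choice $g\equiv0$ removes queue feedback. In the \emph{capped} model, $R_j\le C_j$, and $\dot R_j$ is set to zero when $R_j=C_j$ and the right side of \eqref{eq:R} is positive. An initial condition consists of the queue sizes and a continuous history of the advertised rates.

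Take $T=1$, and write $\rho_j=y_j/C_j$, $d_j=q_j/C_j$ and $z_j=\ln(R_\circ/R_j)$ for a reference rate $R_\circ$. Then
\begin{equation}
\dot z_j=a(\rho_j/\gamma-1)+g(d_j),\qquad \dot d_j=(\rho_j-1)^+_{d_j},\label{eq:z}
\end{equation}
and the cap is a reflecting lower barrier for $z_j$. With or without the cap,
\begin{equation}
g(d_j)-a\le\dot z_j\le g(d_j)+a\rho_j/\gamma.\label{eq:zb}
\end{equation}
In particular $\dot z_j\ge-a$, so solutions exist for all time. We use two standard properties of reflection at a fixed barrier. Two reflected paths differ by at most their initial difference plus the integral of the absolute difference of their drifts. They also differ by at most twice the uniform distance between the unreflected paths.

In the \emph{small buffer model} \cite{krv,var}, $\alpha=\gamma=\tau=1$ and the queue is replaced by its mean $p(\rho)=\sigma^2\rho/(2(1-\rho))$. We set $p(\rho)=\infty$ for $\rho\ge1$, and truncate at a buffer size $Q$ so that the model is defined in overload. With queue weight $b\ge0$, this gives
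\begin{equation}
\dot z_j=a\big(\rho_j-1+b\min\{Q,p(\rho_j)\}\big).\label{eq:small}
\end{equation}

\section{Global Stability}
We first prove an instability theorem for a general queue term, and then turn to particular designs. By the \emph{single link} we mean the uncapped system \eqref{eq:z} with $\rho(t)=e^{-z(t-\tau)}$. We call it globally stable if $\rho(t)\to\gamma$ along every solution. Its worst long-run load is
\begin{equation*}
\theta=\inf\ \limsup_{t\to\infty}\frac1t\int_0^t\rho(s)\,ds,
\end{equation*}
where the infimum is over all solutions. If the single link is globally stable then $\theta=\gamma$. Lemma~\ref{lem:link} shows that $\theta>0$ whenever $g\not\equiv0$.

For an integer $K\ge2$ and $\epsilon\in(0,1]$, the network $\mathcal N(K,\epsilon)$ has links $A_0,\dots,A_K$ and $B_0,\dots,B_K$. The \emph{gates} $A_0$ and $B_0$ have capacity $C/(1+\epsilon)$, and the other links have capacity $C$. For $1\le i\le K$ there are two routes,
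\begin{equation*}
\{A_i,B_0,B_1,\dots,B_K\}\quad\text{and}\quad\{A_0,A_1,\dots,A_K,B_i\},
\end{equation*}
each with $N$ flows. Let $u_i(t)$ and $v_i(t)$ be the respective values of $Nx_r(t-\tau)/C$, and let $U=\sum_iu_i$ and $V=\sum_iv_i$. Then
\begin{equation}
\begin{aligned}
\rho_{A_i}&=u_i+V,&\qquad\rho_{A_0}&=(1+\epsilon)V,\\
\rho_{B_i}&=v_i+U,&\rho_{B_0}&=(1+\epsilon)U.
\end{aligned}\label{eq:loads}
\end{equation}
We take $R_\circ=C/N$. Each of $u_i(t)$ and $v_i(t)$ is then at most $e^{-z_j(t-\tau)}$, for every link $j$ on its route. Put $F=\ln N$ in the capped model and $F=\infty$ otherwise. The barriers lie between $-F$ and $-F+\ln2$.

\begin{theorem}\label{thm:main}
Let $a>0$, $\tau\ge0$, $\gamma\in(0,1]$ and $\alpha\in(0,\infty]$, let $g$ be unbounded, and suppose that
\begin{equation}
K\theta>2\big(1+2\sqrt{K\epsilon}\,\big)^2.\label{eq:cond}
\end{equation}
Then the following hold on $\mathcal N(K,\epsilon)$.

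(i) Without the cap, there is a non-empty open set of initial conditions from which every link satisfies
\begin{equation*}
\lim_{t\to\infty}\frac1t\int_0^t\rho_j=0,\qquad\limsup_{t\to\infty}d_j(t)=\infty.
\end{equation*}

(ii) With the cap, there is $c>0$ such that, for all large $N$, there is a non-empty open set of initial conditions from which the rates do not converge and every link satisfies
\begin{align*}
\limsup_{t\to\infty}\frac1t\int_0^t\rho_j&\le\frac{1}{c\,g(\sqrt{\ln N})},\\
\limsup_{t\to\infty}d_j(t)&\ge c\sqrt{\ln N}.
\end{align*}
\end{theorem}

The solutions behave as follows. While the $A$ links advertise very low rates, every route is silent, and the $B$ links raise their rates far too high. When $A_1,\dots,A_K$ recover, they overload the $B$ links about $K$ times over. The gate $A_0$ recovers later, and keeps the other routes silent in the meantime. By the time the $B$ links have brought their rates back down, they hold large queues. As these drain, the queue term pushes their rates lower than those of the $A$ links had been. The two groups then exchange roles.

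We need one classical fact. Let $k$ be measurable, with $0<k_-\le k(t)\le k_+$ and $k_+\tau\le1/e$. Then the fundamental solution of $\dot\zeta(t)=-k(t)\zeta(t-\tau)$ is positive \cite[Ch.~2]{abbd}. It is therefore non-increasing, and so it decays exponentially, uniformly in the starting time. Write $\zeta^+=\max(\zeta,0)$. By variation of constants, $\zeta^+$ is integrable whenever
\begin{equation}
\dot\zeta(t)\le-k(t)\zeta(t-\tau)+\chi(t)\label{eq:fact}
\end{equation}
holds for all large $t$, with $\chi$ integrable.

The first lemma describes a link that is, up to a small error, the only constraint on its flows. Let $c_0=a\tau+1$.

\begin{lemma}\label{lem:link}
Suppose that $g\not\equiv0$.

(i) For each $\theta'<\theta$ there are $\delta,c>0$ with the following property. Let $(z,d)$ satisfy \eqref{eq:z} on $[0,t_1]$, with a continuous load $\rho\ge0$ such that
\begin{equation*}
|\rho(t)-e^{-z(t-\tau)}|\le\delta\quad\text{whenever } z(t-\tau)\ge-c_0.
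\end{equation*}
Suppose that $d(0)\le1$, and that $0\le z\le h$ on $[-\tau,0]$ for some $h\ge1$. Then on $[0,t_1]$ we have $z>-c_0$, $d\le c$, and $z(t)\le c$ for $t\ge ch$. Moreover, for $0\le s\le t\le t_1$,
\begin{equation}
\theta'(t-s)-ch\le\int_s^t\rho\le t-s+c.\label{eq:avg}
\end{equation}

(ii) $\theta>0$.

(iii) If $a\tau\le1/e$, the single link is globally stable.
\end{lemma}
\begin{IEEEproof}
(i) Take $\delta\le\gamma/4$. Suppose that $z$ first reaches $-c_0$ at time $t$. Since $\dot z\ge-a$, we have $t>\tau$ and $-c_0\le z(t-\tau)\le-1$. Then $\rho(t)>1$ and $\dot z(t)>0$, which is impossible. So $z>-c_0$, and $\rho\le\rho_{\max}=e^{c_0}+1$.

Let $c_1=\ln(4/\gamma)$, so that $z(t-\tau)\ge c_1$ implies $\rho(t)\le\gamma/2$. While $d>0$,
\begin{equation}
\dot z-a\dot d\ge g(d)\ge0.\label{eq:busy}
\end{equation}
Integrating from the last time at which $d\le1$ gives $z\ge-c_0+a(d-1)$. Hence $z\ge c_1$ whenever $d\ge d_1=1+(c_0+c_1)/a$. If $d(t)\ge d_2=d_1+\rho_{\max}\tau$, then $t\ge\tau$ and $d(t-\tau)\ge d_1$, so $\dot d(t)<0$. Thus $d\le d_2$. This bounds $|\dot z|$, and gives the upper bound in \eqref{eq:avg}.

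If $z\ge c_1$ on $[s,t]$, then the queue is empty and $\dot z\le-a/2$ on $[s+\tau+2d_2,t]$. Hence $z$ is at most $c_1$ at some time $O(h)$, and afterwards stays below a constant $c_2$. After a time $O(h)$, therefore, the state lies in a fixed set $\mathcal K$ of bounded queue sizes and bounded, uniformly Lipschitz histories. This set is compact and does not depend on $\delta$ or $h$.

From each $\psi\in\mathcal K$, the single link satisfies $\int_0^{T_\psi}\rho>\theta'T_\psi$ for some $T_\psi\ge1$. By Gronwall's inequality, the same holds for all states near $\psi$ and all sufficiently small errors $\delta$. Cover $\mathcal K$ by finitely many such neighborhoods, and take the smallest $\delta$. Any time interval then splits into an initial part of length $O(h)$, blocks with average load at least $\theta'$, and a remainder of bounded length. This proves the lower bound in \eqref{eq:avg}.

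(ii) Consider any solution of the single link. If $t\ge\tau$ and $z(t)\le-c_0$, then $\dot z(t)\ge a$. So $z>-c_0$ eventually. If $d$ were eventually bounded away from zero, \eqref{eq:busy} would give $z\to\infty$ and $\rho\to0$, and the queue would empty. Hence $\liminf d=0$. The second and third paragraphs above now apply from some time on, so eventually $z\le c_2$. Thus $\theta\ge e^{-c_2}$.

(iii) Let $\zeta=-z-\ln\gamma$, which is eventually bounded and Lipschitz. Then
\begin{equation*}
\dot\zeta(t)=a\big(1-e^{\zeta(t-\tau)}\big)-g(d(t))\le-a\zeta(t-\tau).
\end{equation*}
By \eqref{eq:fact}, $\zeta^+$ is integrable, and so tends to zero. Also $(\rho-1)^+$ is integrable, so $d$ converges, and its limit is $\liminf d=0$. It follows that $\dot\zeta\ge-o(1)$, so $\zeta(t-\tau)\le\zeta(t)+o(1)$. Hence $\dot\zeta\ge a(1-e^{\zeta})-o(1)$, which gives $\zeta\to0$.
\end{IEEEproof}

Now assume \eqref{eq:cond}. Define the constants
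\begin{equation*}
\omega=2\sqrt{K\epsilon},\qquad\kappa=\frac{\epsilon}{10K},
\end{equation*}
and fix $\theta'<\theta$ with $K\theta'>2(1+\omega)^2$. We say that $(A,B)$ is \emph{primed at depth $D$} at time $0$ if $d_j(0)\le D^{-2}$ for every link and, on $[-\tau,0]$ and for $1\le i,k\le K$,
\begin{gather}
0\le z_{A_i}\le2\ln D,\qquad\kappa D\le z_{A_0}\le(\omega+\omega^2)D,\label{eq:p1}\\
|z_{B_0}+D|\le\ln D,\qquad|z_{B_i}-z_{B_k}|\le\ln D,\label{eq:p2}\\
-(1+\omega)D\le z_{B_i}\le-D+\ln D.\label{eq:p3}
\end{gather}

\begin{lemma}\label{lem:cycle}
There is $M$, depending only on $K,\epsilon,\gamma$ and $\theta'$, such that the following holds whenever $g(\infty)>Ma$. There are $D_*,c>0$, independent of $N$, such that if $(A,B)$ is primed at time $0$ at a finite depth $D\in[D_*,F]$, then $(B,A)$ is primed at a time $t_3$ at a depth $D'\le F$, where
\begin{gather}
\min\{F,(1+2\omega)D\}\le D'\le2KD,\label{eq:grow}\\
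D\le at_3\le2KD.\label{eq:dur}
\end{gather}
Moreover, there is $t_1<t_3$ with
\begin{equation}
t_1\ge c\sqrt D,\qquad t_1g(t_1)\le3D,\label{eq:t1}
\end{equation}
such that $\int_0^{t_3}\rho_j\le3Kt_1$ for every link, and $d_{B_k}(t_1)\ge t_1/2$ for $0\le k\le K$. At time $t_3$ all loads are at most $\gamma/2$.
\end{lemma}
\begin{IEEEproof}
The symbols $O$ and $o$ refer to $D\to\infty$, uniformly over primed states and over $N$. We write $\E$ for any quantity with $|\E|\le(c'/M+o(1))D$, where $c'$ depends only on $K$ and $\gamma$. We take $M>6(2K+1)/\kappa$, so that $M>64K$, and enlarge it finitely many times below. The index $i$ runs from $1$ to $K$.

\emph{Step 1: the overload.} Let $t_*=\kappa D/(2a)$. Up to this time $z_{A_0}\ge\kappa D/2$, so
\begin{equation}
V(t)\le Ke^{-\kappa D/2},\qquad0\le t\le t_*.\label{eq:V}
\end{equation}
Let $Z=\max_{0\le k\le K}z_{B_k}$, and take $\delta$ from Lemma~\ref{lem:link}. By \eqref{eq:x}, there is a constant $W>0$ such that $|u_i(t)-e^{-z_{A_i}(t-\tau)}|\le\delta/2$ whenever $z_{A_i}(t-\tau)\ge-c_0$ and $Z(t-\tau)\le-W$. Let $t_1$ be the smaller of $t_*$ and the first time at which $Z=-W$.

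Lemma~\ref{lem:link} applies to each $A_i$ on $[0,t_1]$, with $h=2\ln D$. The cap does not act on $A_i$ there, because $F\ge D$ is large. In particular all loads are $O(1)$, and so $\dot z_{B_k}=O(1+t)$. Either $t_1=t_*$, or $Z$ has risen by $D-O(\ln D)$ at time $t_1$. In both cases $t_1\ge c\sqrt D$. For large $D$ we thus have $g(t_1)\ge Ma$, and
\begin{equation}
z_{A_i}(t_1)=O(1),\qquad d_{A_i}(t_1)=O(1).\label{eq:sync}
\end{equation}

Summing \eqref{eq:avg} over $i$, we find a function $Y$ on $[0,t_1]$ with
\begin{equation*}
Y(0)=0,\quad K\theta'\le\dot Y\le K,\quad\int_0^tU=Y(t)+O(\ln D).
\end{equation*}
Indeed, take the minimum over $s\in[0,t_1]$ of
\begin{equation*}
\int_0^sU+\max\{K(t-s),K\theta'(t-s)\},
\end{equation*}
and subtract its value at $t=0$. Set $Y(t)=Y(t_1)$ for $t>t_1$, and define the profiles
\begin{equation*}
w(t)=\big(Y(t)-t\big)^+,\qquad w_0(t)=\big((1+\epsilon)Y(t)-t\big)^+.
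\end{equation*}
Both rise with slope at least $1$ until $t_1$. They then fall with slope $-1$, and vanish by time $2Kt_1$. By \eqref{eq:loads} and \eqref{eq:V}, on $[0,t_1]$,
\begin{equation}
d_{B_i}=w+O(\ln D),\qquad d_{B_0}=w_0+O(\ln D).\label{eq:prof}
\end{equation}

Suppose that \eqref{eq:prof} holds on an interval $[0,t]$ that extends at most $O(\ln D)$ beyond the support of $w$. Then
\begin{equation}
\int_0^tg(d_{B_i})=\int_0^tg(w)+o\big(t_1g(t_1)\big),\label{eq:gint}
\end{equation}
and likewise for $B_0$ and $w_0$. To see this, note that concavity gives $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$. So $\int g(w)=O(t_1g(t_1))$, and $g(d_{B_i})/g(w)=1+o(1)$ wherever $w\ge\sqrt{t_1}$. The rest of the interval has length $O(\sqrt{t_1})$, and there both integrands are at most $g(t_1)$.

Let $I=\int_0^{t_1}g(w_0)$. As $w_0(t)\ge t$ on $[0,t_1]$, we have $I\ge t_1g(t_1)/2$. From \eqref{eq:zb}, \eqref{eq:gint} and $z_{B_0}(t_1)\le0$,
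\begin{equation}
I-at_1-o\big(t_1g(t_1)\big)\le D+\ln D.\label{eq:Iup}
\end{equation}
Since $a\le g(t_1)/8$, this proves \eqref{eq:t1}, and gives $at_1\le3D/M$. Hence $t_2=(2K+1)t_1$ is less than $t_*$, and $Z(t_1)=-W$. The link that attains this maximum has risen by at least $D-O(\ln D)$, and $w\le w_0$. So \eqref{eq:zb} and \eqref{eq:gint} give $I\ge D+\E$. Together with \eqref{eq:Iup},
\begin{equation}
I=D+\E.\label{eq:I}
\end{equation}

\emph{Step 2: the queues drain.} Take $k$ with $z_{B_k}(t_1)=-W$. By \eqref{eq:prof}, every $B$ link has $d\ge3t_1/4$ at time $t_1$, and hence $d\ge t_1/2$ on $[t_1,5t_1/4]$. On this interval $\dot z_{B_k}\ge Ma/2-a\ge16Ka$, so $z_{B_k}$ gains at least $4Kat_1$. Afterwards it falls at rate at most $a$. Therefore $Z(t)\ge-W+a(t-t_1)$ on $[t_1,t_2]$. Also $U=O(1)$ on $[t_1,t_1+\tau]$, because $z_{A_i}>-c_0$ up to time $t_1$. So
\begin{equation}
U(t)=O\big(e^{-a(t-t_1)}\big),\qquad t_1\le t\le t_2.\label{eq:U}
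\end{equation}

It follows that \eqref{eq:prof} holds on all of $[0,t_2]$, and that all loads are at most $\gamma/2$ from time $t_1+O(1)$ to $t_2$. The queues of the $A$ links are empty by time $t_1+O(1)$. Each $B$ queue is empty at most $O(\ln D)$ after its profile vanishes, and so before $t_2-\tau$. Let $P=\int_0^\infty g(w)$ and $P_0=\int_0^\infty g(w_0)$. By \eqref{eq:zb} and \eqref{eq:gint},
\begin{equation}
\begin{aligned}
z_{B_i}(t_2)&=z_{B_i}(0)+P+\E,\\
z_{B_0}(t_2)&=-D+P_0+\E.
\end{aligned}\label{eq:kick}
\end{equation}
The loads of $B_1,\dots,B_K$ differ by at most $V$, so their queues differ by $O(D^{-2})$ on $[0,t_2]$. As $g$ is Lipschitz and $t_2=O(D)$,
\begin{equation}
|z_{B_i}(t_2)-z_{B_k}(t_2)|\le\ln D+o(1),\quad1\le i,k\le K.\label{eq:spread}
\end{equation}

\emph{Step 3: the size of the overshoot.} Let $G(x)=\int_0^xg$. Then
\begin{equation*}
P_0=I+G(w_0(t_1)),\qquad P=\int_0^{t_1}g(w)+G(w(t_1)).
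\end{equation*}
Since $G(w_0(t_1))=\int_0^{t_1}g(w_0)\dot w_0$, the bounds on $\dot Y$ give
\begin{equation}
K\theta'I\le P_0\le(1+\epsilon)KI.\label{eq:P0}
\end{equation}
On $[0,t_1]$ we have $Y(t)\ge2t$, so $w\le Y\le2w$, and hence
\begin{equation*}
(1+\epsilon)w\le w_0\le(1+2\epsilon)w.
\end{equation*}
The left inequality and the convexity of $G$ give
\begin{equation*}
P_0-P\ge\frac{\epsilon}{1+\epsilon}\,G(w_0(t_1))\ge\frac{\epsilon I}{2}.
\end{equation*}
The right inequality and the concavity of $g$ give $P_0\le(1+2\epsilon)^2P$. With \eqref{eq:P0}, this yields
\begin{equation*}
P_0-P\le\omega_1^2I,\qquad\omega_1=\frac{1+\epsilon}{1+2\epsilon}\,\omega<\omega.
\end{equation*}
Put $H=\min_iz_{B_i}(t_2)$ and $\Gamma'=z_{B_0}(t_2)-H$. From these bounds and \eqref{eq:p3}, \eqref{eq:I} and \eqref{eq:kick},
\begin{gather}
(K\theta'-1-\omega-\omega^2)D+\E\le H\le(2K-1)D+\E,\label{eq:H}\\
\epsilon D/2+\E\le\Gamma'\le(\omega+\omega_1^2)D+\E.\label{eq:Gamma}
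\end{gather}
For large $M$ and $D$, then, $H\ge D$ and
\begin{equation}
\epsilon D/4\le\Gamma'\le\Big(\omega+\frac{\omega^2+\omega_1^2}{2}\Big)D.\label{eq:Gamma2}
\end{equation}

\emph{Step 4: the silence.} Let $m=\min_iz_{B_i}$. Every route contains one of $B_1,\dots,B_K$, so every load is at most $2Ke^{-m(t-\tau)}$. By Step 2, $m$ decreases on $[t_2-\tau,t_2]$, and so is at least $H$ there. Let $t_3$ be the first time after $t_2$ at which $m=\ln(4K/\gamma)$. On $[t_2,t_3]$ all loads are at most $\gamma/2$, all queues are empty, and $\dot m\le-a/2$. Thus $t_3$ is finite and $\int_{t_2}^{t_3}\rho_j=O(1)$ for every link. With \eqref{eq:V} and \eqref{eq:U}, this gives $\int_0^{t_3}\rho_j\le3Kt_1$.

Up to a total error $O(1)$, each $z_j$ therefore falls at rate $a$ until it meets its barrier. This is true from time $t_2$ for the $B$ links, from time $t_1$ for $A_i$, and from time $0$ for $A_0$. In particular $at_3=H+\E$. Define
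\begin{equation*}
\Gamma=z_{A_0}(0),\qquad D'=\min\{F,at_3-\Gamma\}.
\end{equation*}
Using \eqref{eq:sync} and \eqref{eq:spread}, we have on $[t_3-\tau,t_3]$,
\begin{gather}
0\le z_{B_i}\le\ln D+O(1),\qquad z_{B_0}=\Gamma'+O(1),\label{eq:e1}\\
z_{A_0}=-D'+O(1),\label{eq:e2}\\
z_{A_i}=-\min\{F,a(t_3-t_1)\}+O(1).\label{eq:e3}
\end{gather}
By \eqref{eq:p1} and \eqref{eq:H},
\begin{equation*}
at_3-\Gamma\ge(K\theta'-1-2\omega-2\omega^2)D+\E.
\end{equation*}
The coefficient of $D$ exceeds $1+2\omega$, by the choice of $\theta'$. So for large $M$ and $D$ we have $at_3-\Gamma\ge(1+2\omega)D$ and $at_3\le2KD$. This proves \eqref{eq:grow} and \eqref{eq:dur}, and shows that $D'\ge D$.

It remains to check \eqref{eq:p1}--\eqref{eq:p3} at depth $D'$, with $A$ and $B$ exchanged. Condition \eqref{eq:p1} follows from \eqref{eq:Gamma2}, \eqref{eq:e1} and $D\le D'\le2KD$. Condition \eqref{eq:p2} follows from \eqref{eq:e2} and \eqref{eq:e3}. The upper bound in \eqref{eq:p3} follows from \eqref{eq:e3}, because $at_1<\kappa D\le\Gamma$. If $D'=F$, the lower bound is enforced by the cap. Otherwise $D'=at_3-\Gamma\ge(1+2\omega)D$, and
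\begin{equation*}
-z_{A_i}\le D'+\Gamma+O(1)\le\Big(1+\omega\frac{1+\omega}{1+2\omega}\Big)D'+O(1),
\end{equation*}
which is less than $(1+\omega)D'$ for large $D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Since $g$ is unbounded, Lemma~\ref{lem:cycle} applies. Take $D_*$ large and suppose that $F\ge D_*$. The states primed at depth $D_*$ then contain a non-empty open set. From any of them, repeated use of the lemma divides time into rounds. Round $n$ has a depth $D_n$ and an overload of length $\ell_n$, the time $t_1$ of the lemma. By \eqref{eq:grow}, $D_n$ grows geometrically without the cap, and eventually equals $\ln N$ with it.

Round $n$ lasts at least $D_n/a$. By \eqref{eq:t1}, the integral of any load over the round is at most
\begin{equation*}
3K\ell_n\le\frac{9KD_n}{g(c\sqrt{D_n})}=O\Big(\frac{D_n}{g(\sqrt{D_n})}\Big).
\end{equation*}
As $D_{n+1}\le2KD_n$, the claims about average loads follow. In every second round a given link has $d_j\ge\ell_n/2\ge c\sqrt{D_n}/2$ at some time, which proves the claims about queues. Its load exceeds $1$ at some time in such a round, and is at most $\gamma/2$ at the end. So the rates do not converge.
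\end{IEEEproof}

We now examine what these results mean for particular designs.\\

\noindent\textbf{Case A} (the standard model): Let $\gamma=1$ and $g(d)=\beta d$. For $K=3$ and $\epsilon=1/300$, the right side of \eqref{eq:cond} is $2.88$. So Theorem~\ref{thm:main} applies to the eight links and six routes of $\mathcal N(3,1/300)$ \emph{whenever the single link is globally stable}. By Lemma~\ref{lem:link}, this includes every $\beta>0$ when $a\tau\le1/e$, and hence all $a,\beta>0$ when there is no delay.

For arbitrary $a,\beta>0$ and $\tau\ge0$, condition \eqref{eq:cond} holds with $K\ge30/\theta$ and $\epsilon=2/K$. Thus no choice of positive gains is globally stable on all networks. In this second family $(1+\epsilon)K>K+1$, so only the gates are full at the fair allocation. Each route then has a single bottleneck.

In either family, \eqref{eq:t1} shows that $\ell_n$ is of order $\sqrt{D_n}$. Without the cap, the time $t$ is of order $D_n$ throughout each round after the first. Hence the traffic through each link up to time $t$, and its largest queue so far, are both of exact order $\sqrt t$. With the cap, the long-run utilization is $O(1/\sqrt{\ln N})$.\\

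\noindent\textbf{Case B} (a saturated queue term): One might hope to make the queue term harmless by bounding it. Let $\gamma=1$, with no cap, and let $g\not\equiv0$ be bounded or unbounded. Suppose that each link also carries constant cross traffic at rate $(1-\eta)C_j$, where $0<\eta\le1$. Measure RCP loads relative to the spare capacity $\eta C_j$, and use $\eta t$ as the time variable. We recover \eqref{eq:z}, with $g/\eta$ in place of $g$ and $\eta\tau$ in place of $\tau$.

Take $K=3$, $\epsilon=1/300$ and $\theta'=0.98$, so that $M$ is an absolute constant. For all small $\eta$ we have $a\eta\tau\le1/e$, which gives $\theta=1$, and also $g(\infty)/\eta>Ma$. Lemma~\ref{lem:cycle} can then be iterated as before. From an open set of initial conditions, the rates do not converge and every queue is unbounded.\\

\noindent\textbf{Case C} (the small buffer model): In \eqref{eq:small} the queue has no memory, but the delay supplies the overshoot. For $b>0$, let $\bar\rho\in(0,1)$ be the zero of the increasing function $\phi(\rho)=\rho-1+bp(\rho)$. Define
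\begin{equation*}
\rho_+=\bar\rho e^{a},\qquad\rho_-=\bar\rho e^{-a\phi(\rho_+)},\qquad\Lambda=\frac{K^2+1}{2K}.
\end{equation*}
Let $\mathcal M(K)$ be the network $\mathcal N(K,\epsilon)$ with its gates deleted.

\begin{theorem}\label{thm:small}
Suppose that $a,b,\sigma>0$ and $\rho_+<1<\Lambda\rho_-$. There are constants $c$, $Q_*$ and $N_*$ such that, if $Q\ge Q_*$, then \eqref{eq:small} on $\mathcal M(K)$ has a non-convergent solution with
\begin{equation*}
\limsup_{t\to\infty}\frac1t\int_0^t\rho_j\le\frac cQ
\end{equation*}
at every link. This holds without the cap, and with the cap if $N\ge N_*$.
\end{theorem}
\begin{IEEEproof}
We consider solutions with $z_{A_i}=z_A$ and $z_{B_i}=z_B$ for all $i$. Then $\rho_A=u+Kv$ and $\rho_B=Ku+v$, where
\begin{equation*}
u=\frac{1}{e^{z_A}+Ke^{z_B}},\qquad v=\frac{1}{Ke^{z_A}+e^{z_B}},
\end{equation*}
with $z_A$ and $z_B$ evaluated at $t-1$. Writing $S=2e^{-z_A}$, we get
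\begin{equation}
\rho_A(t)\le S(t-1),\qquad\rho_B(t)\le\Lambda S(t-1).\label{eq:S}
\end{equation}

Choose $S_-\in(1/\Lambda,\rho_-)$. Choose $S_+\in(\rho_+,1)$ so that $\rho_1=S_-e^{a\phi(S_+)}<\bar\rho$, and let $\nu=-a\phi(\rho_1)\in(0,a)$. Choose $\delta>0$ with
\begin{equation*}
(1-\delta)S_+>\rho_+,\qquad(1-\delta)\min\{\Lambda S_-,e^{\nu/4}\}\ge1.
\end{equation*}
Choose $W$ so that each load in \eqref{eq:S} is at least $1-\delta$ times its bound whenever $S(t-1)\le1$ and $z_B(t-1)\le-W$. Let $S_0=e^{-a}\bar\rho/(2\Lambda)$, and assume $Q\ge p(S_+)$. Below, $O(1)$ is uniform in large $Q$, $N$ and $D$.

Start from a state with $S\le S(0)=S_0$ and $z_B\le z_B(0)+a$ on $[-1,0]$. Let $z_B(0)=-D$, where $D_*\le D\le3abQ$ for a large constant $D_*$. Let $t_1\le\infty$ be the first time at which $z_B=-W$.

Suppose that $S$ first reaches $S_+$ at a time $t\le t_1+1$. As $\dot S\le aS$, we have $t>1$ and $S(t-1)\ge S_+e^{-a}$. Then $\rho_A(t)>\bar\rho$ and $\dot S(t)<0$, which is impossible. So $\rho_A\le S_+$ and $\dot S\ge-a\phi(S_+)S$ up to time $t_1+2$. In this range, $S(t)\le S_-$ implies $S(t-1)\le\rho_1$, and hence $\dot S(t)\ge\nu S(t)$.

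Let $t_0$ be the first time at which $S=e^{-\nu/4}/\Lambda$. Before $t_0$ we have $\rho_A\le\rho_1$ and $\dot S\ge\nu S$, so $t_0=O(1)$. Up to time $t_0+1$ we have $\rho_B\le e^{-\nu/4}$, so $\dot z_B=O(1)$. Hence $t_1>t_0+1$ if $D_*$ is large. On $[t_0+\frac12,t_1]$ we have $S\ge\min\{S_-,e^{\nu/4}/\Lambda\}$. Therefore $\rho_B\ge1$ and $\dot z_B\ge abQ$ on $[t_0+\frac32,t_1+1]$.

As $D\le3abQ$, it follows that $t_1=O(1)$, and so $z_A(t_1+2)=O(1)$. It also follows that $z_B\ge abQ/2-O(1)$ on $[t_1+1,t_1+2]$. Since $\dot z_B\le abQ+a\Lambda$ up to time $t_1+2$, the value $H=z_B(t_1+2)$ satisfies
\begin{equation*}
abQ/2-O(1)\le H\le2abQ+O(1).
\end{equation*}

Let $t_2$ be the first time after $t_1+2$ at which $2e^{-z_B}=S_0$. By symmetry with \eqref{eq:S}, both loads are at most $2\Lambda e^{-z_B(t-1)}\le\bar\rho/2$ on $[t_1+2,t_2]$. So $\dot z_B\le a\phi(\bar\rho/2)<0$ there, and both loads have integral $O(1)$. Away from the barrier, $\dot z_j=-a+O(\rho_j)$. Thus $at_2=H+O(1)$ and
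\begin{equation*}
z_A(t_2)=-\min\{F,H\}+O(1).
\end{equation*}
For large $Q$ and $F$, the state at $t_2$ satisfies the starting conditions with $A$ and $B$ exchanged. The argument therefore repeats forever. Each round lasts at least $bQ/2-O(1)$, contains an overload, and carries traffic $O(1)$.
\end{IEEEproof}

If $0<b\sigma^2<1/10$, then $\bar\rho>4/5$. Theorem~\ref{thm:small} then applies to the four links of $\mathcal M(2)$ for \emph{every} sufficiently small $a$. The single link analysis of \cite{var} requires $\bar\rho/(1-a)<1$, which implies $\rho_+<1$. So, for large $K$, the theorem covers every gain that is shown there to be stable with queue feedback.\\

\noindent\textbf{Case D} (no queue term): Finally, we check that the queue term is responsible for these failures. This comparison result uses familiar tools. For finite $\alpha$, it uses the dual function of \cite{kmt} and charges the errors caused by delay against its decrease; see \cite{cc} for a related argument. It includes \eqref{eq:small} with $b=0$.

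\begin{theorem}\label{thm:none}
Let $g\equiv0$. For every network, $\gamma\in(0,1]$ and $\alpha\in(0,\infty]$, there is $a_0>0$, independent of the numbers $N_r$, with the following property. If $a\tau\le a_0$ then, with or without the cap, the flow rates converge to a limit that does not depend on the initial condition and satisfies $y_j\le\gamma C_j$. Without the cap, the limit is the $\alpha$-fair allocation for the capacities $\gamma C_j$.
\end{theorem}
\begin{IEEEproof}
Take $a\tau\le1$ and $t\ge\tau$, and note that $\dot R_j\le aR_j$. If
\begin{equation*}
N_r\min_{j\in r}R_j(t)\ge2e|J|^{1/\alpha}\max_{j\in J}C_j,
\end{equation*}
then every $j\in r$ has $y_j(t)\ge2C_j$, and so $\dot R_j\le-aR_j$. Hence eventually $y_j\le L\gamma C_j$ for all $j$, where $L\ge1$ does not depend on $a$, $\tau$, the $N_r$ or the solution. From then on $\nu_j=-\dot R_j/R_j$ satisfies $|\nu_j|\le aL$. Consequently $y_j(t)=O(R_j(t))$, so each $R_j$ is bounded away from zero. The rates $x_r$ are thus eventually Lipschitz, bounded, and bounded away from zero.

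Suppose first that $\alpha<\infty$, and take $a_0=1/(3(1+\alpha)L)$. Let $\mu_j=R_j^{-\alpha}$, $\lambda_r=\sum_{j\in r}\mu_j$ and $\bar\nu_r=\sum_{j\in r}\mu_j\nu_j/\lambda_r$, so that $\dot x_r=-x_r\bar\nu_r$. Define
\begin{equation*}
\Phi=\gamma\sum_jC_j\mu_j-\sum_rN_r\int_1^{\lambda_r}\lambda^{-1/\alpha}d\lambda
\end{equation*}
and $\Psi=\gamma\sum_jC_j\mu_j\nu_j^2$. With or without the cap,
\begin{equation*}
\frac{\dot\Phi}{\alpha}=-\frac{\Psi}{a}+\sum_rN_r\lambda_r(t)\bar\nu_r(t)\int_{t-\tau}^tx_r(s)\bar\nu_r(s)\,ds.
\end{equation*}
By the Cauchy--Schwarz inequality, $\sum_rN_r\lambda_rx_r\bar\nu_r^2\le L\Psi$. For $s\in[t-\tau,t]$, the choice of $a_0$ gives
\begin{equation*}
\lambda_r(t)x_r(s)\le2\sqrt{\lambda_r(t)x_r(t)\,\lambda_r(s)x_r(s)}.
\end{equation*}
Hence
\begin{equation*}
\frac{\dot\Phi}{\alpha}\le-\frac{\Psi(t)}{a}+L\int_{t-\tau}^t\big(\Psi(t)+\Psi(s)\big)\,ds.
\end{equation*}
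Since $\Phi$ is bounded and $2aL\tau<1$, the function $\Psi$ is integrable.

Let $\underline\mu_j$ be $C_j^{-\alpha}$ with the cap and $0$ without it. Then $(\mu_j-\underline\mu_j)(y_j-\gamma C_j)^2$ is integrable and uniformly continuous, so it tends to zero. Also $\bar\nu_r^2$ is integrable, so $x_r(t)-x_r(t-\tau)\to0$. Every limit point of $\mu$ therefore minimizes the convex function $\Phi$ over a face of the orthant $\mu\ge\underline\mu$. By strict convexity in the $\lambda_r$, each face determines at most one vector of rates. The limit set of $x$ is thus finite and connected, so $x$ converges. The limit has $y_j\le\gamma C_j$, because $R_j$ is bounded away from zero. So the limit points of $\mu$ minimize $\Phi$ over the whole orthant. Without the cap, this is the dual of the $\alpha$-fair allocation problem.

Now let $\alpha=\infty$, and take $a_0=1/(e(L+1))$. Let $x^*$ be max-min fair for the capacities $\gamma C_j$. It suffices to show that each $|x_r-x_r^*|$ is integrable. We use induction on the values $\xi$ taken by $x^*$, and assume the claim for routes with $x_r^*<\xi$. Call the other routes \emph{remaining}.

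Let link $j$ carry $n_j>0$ remaining flows. Put $\eta_j=n_j\xi/(\gamma C_j)\le1$ and $\zeta=\ln(\xi/R_j)$. Since $x^*$ is feasible, we have, when the cap is not acting,
\begin{equation*}
\dot\zeta(t)\le a\min\big\{L,\eta_j(e^{-\zeta(t-\tau)}-1)\big\}+\chi(t),
\end{equation*}
with $\chi\ge0$ integrable. As $\zeta$ is bounded above, this implies \eqref{eq:fact}, with $k(t)=a(L+1)$ when $\zeta(t-\tau)\le0$ and a small positive constant otherwise. At the cap, $n_j\ge2$ gives $\zeta(t)\le-\ln2$. Then $\zeta(t-\tau)\le0$, and \eqref{eq:fact} still holds. Hence $\zeta^+$ is integrable, and so is $(\xi-x_r)^+$ for every remaining route.

A route with $x^*_r=\xi$ has a link $j$ that is full under $x^*$, and on which every remaining flow has fair rate $\xi$. Since $R_j$ is bounded away from zero, $\int_0^t(y_j-\gamma C_j)$ is bounded above. So $(x_r-\xi)^+$ is integrable too, which completes the induction.
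\end{IEEEproof}

\medskip
\noindent\textbf{Discussion:}
Cases B and D combine into an exact statement. Take $\gamma=1$, no delay and no cap, and fix any $a$ and $\alpha$. Among the queue terms allowed in Section II, the rates converge from all initial conditions, on every network with constant cross traffic below capacity, \emph{if and only if} $g\equiv0$.

It is also clear why analyses of one link, or of a neighborhood of equilibrium, do not reveal the collapse. For $a\tau\le1/e$, a single link tolerates a queue term of any strength. For $\gamma<1$, queues that start empty stay empty near equilibrium, and there the two designs obey the same equations. Yet for $0.96<\gamma<1$ and small $a\tau$, on the same eight links, the design with $g\equiv0$ converges and empties its queues, while Theorem~\ref{thm:main} applies to the design with $g(d)=\beta d$. Lowering $\beta$ does not help, because the growth factor in \eqref{eq:grow} does not involve $\beta$. A smaller weight is offset by a longer overload and a larger queue.

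These are results about fluid models, and their limits should be kept in mind. Equation \eqref{eq:x} ignores queueing delay and the thinning of traffic at upstream links, and both matter during a large overload. We have not imposed a minimum advertised rate. The collapsing solutions start far from equilibrium, and those of Theorem~\ref{thm:small} are symmetric. We have not estimated how large $N$ and $Q$ need to be.

\section{Contributions}
We asked whether queue size feedback in RCP can be made globally stable on all networks by a suitable choice of gains. In the standard fluid model it cannot, even without delay. Whenever a single link is globally stable, a fixed network of eight links has solutions along which throughput collapses: completely without a rate cap, and increasingly with the number of flows when there is one. At full target utilization and without a cap, saturating the queue term does not restore stability when links carry heavy cross traffic. The truncated small buffer model also collapses at arbitrarily small gains, once the buffer is large enough. With rate mismatch alone, each of these networks converges at small gains. As far as global stability in these models is concerned, this decides the design question of \cite{var} in favor of omitting the queue term.

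It would be useful to know which topologies are immune to the effect, and whether it persists when queueing delay and upstream thinning are modeled. Another question is how often the arrival and departure of flows would carry a network into the collapsing region.

\end{document}
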